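# Separating Topological Clusters with Finitely Many Weight Levels: Bounds and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-integrator consensus networks over directed graphs. Two nodes lie in different topological clusters if some positive edge weights and initial values give them different limits. We ask how many weightings are needed to exhibit all these differences when every weight is taken from a fixed set of $K\ge2$ levels. Elementary counting gives a lower bound that is logarithmic in the number $n$ of topological clusters. We show that the worst case is polynomial. For every set of $K$ levels, there are acyclic networks with two leaders that need $\frac23n^{\Omega(1/(K^2\ln K))}$ weightings. Conversely, for every directed graph, an algorithm finds $O(n^{O(1/(K^2\ln K))}\ln n)$ weightings with levels $1,\dots,K$ that suffice. For each set of levels, our upper and lower exponents agree within a factor $2+o(1)$ as $K\to\infty$. We also prove that $(1+o(1))\sqrt n$ suitably chosen levels are necessary and sufficient, in the worst case, for a single weighting to separate all topological clusters.

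## I. Introduction

A consensus network without a directed spanning tree splits into groups of nodes with a common limit. The authors of [1] have related these groups to almost equitable partitions, and the authors of [2] have designed links that produce prescribed groups. In general, the groups depend on the edge weights. Ma, Lee, Moore, Ahn, and Oh [3] have introduced topological clusters, the maximal groups that agree for all positive weights, and have characterized them graphically. Related equivalences for Markov chains with unspecified transition probabilities have been studied in [4], [5].

Weights drawn from a continuous distribution exhibit exactly the topological clusters with probability one, and random weights are used for validation in [3]. An example in [3] also shows that special weights can merge topological clusters. This matters when the weights are quantized gains or small interaction counts, because then every available weighting may be special. We determine how far the separation of topological clusters survives such a restriction.

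The closest earlier results concern a single assignment of coefficients. The authors of [6] have excluded accidental bisimulations in Markov decision processes by using a different prime at every state. For two leaders and in-degree two, a directed $st$-numbering in the sense of Plehn and of Cheriyan and Reif (see [7]) is a steady state with distinct values for integer weights below $n$. In network coding, the algorithms of [8], [9] satisfy all of a family of nonvanishing conditions when the alphabet is about as large as the family. The authors of [10] have related the alphabet size for two sources to graph coloring, and one layer of our lower-bound network uses this idea. Irregularity strength [11] is an analogous parameter for weighted degrees. We know of no earlier bound of polynomial type on the number of weightings from a fixed set of levels.

This paper makes three contributions. Let $T$ be the number of distinct ratios of the levels.

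1. We construct networks that need $\frac23n^{\beta_T}$ weightings, where $\beta_T\ge(\frac12-o(1))/(T\ln T)$ as $T\to\infty$.
2. We show that $\lceil3n^{\alpha_T}\ln n\rceil$ weightings, designed from the graph, suffice for every directed graph, where $\alpha_T=(1+o(1))/(T\ln T)$. Cycles and arbitrary in-degrees are allowed.
3. We show that the least number of levels for which one weighting always suffices is $(1+o(1))\sqrt n$. The levels $1,\dots,\lceil30\sqrt n\rceil$ also suffice.

Throughout, separation means exact inequality of limits, and the weights of different directed edges are chosen independently of each other.

Section II collects preliminaries. Section III proves the lower bound, and Section IV gives the algorithm. Section V treats a single weighting. Sections VI and VII contain examples and concluding remarks.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph. A *weighting* $a$ assigns a number $a_{ij}>0$ to every edge $(j,i)$. We study

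$$\dot x_i=\sum_{j:(j,i)\in\mathcal E}a_{ij}(x_j-x_i),\qquad\text{that is,}\qquad\dot x=-L(a)x. \tag{1}$$

Every trajectory converges, and the possible limits, called steady states, form $\ker L(a)$. We say that $a$ *separates* $i$ and $j$ if $x_i\ne x_j$ for some steady state $x$. The limit is linear in $x(0)$, so almost every initial state exhibits all separated pairs at once. The *topological clusters* are the classes of nodes that no weighting separates.

**Lemma II.1** ([3, Theorem III.1]). *A set of nodes is a topological cluster if and only if it is maximal with two properties: its induced subgraph has a directed spanning tree, and all edges entering it from outside, if any, end at one node, which is the root of such a tree.*

A topological cluster is a *follower* if an edge enters it, and a *leader* otherwise. Label the topological clusters $1,\dots,n$. Let $\mathcal F$ be the set of followers, and put $m=|\mathcal F|$. For $v\in\mathcal F$, let $\mathcal E_v$ be the set of edges entering $v$. For $e\in\mathcal E_v$, let $o(e)$ be the cluster in which $e$ starts. Define linear forms on $\mathbb R^n$ by

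$$\phi_e(z)=z_{o(e)}-z_v,\qquad \ell_v^a=\sum_{e\in\mathcal E_v}a_e\phi_e .$$

The *follower matrix* of $m$ linear forms is the $m\times m$ matrix of their coefficients at the follower coordinates.

For subspaces $U_v$, $v\in I$, write $U(S)=\sum_{v\in S}U_v$. The family *has surplus* if

$$\dim U(S)\ge|S|+1\quad\text{for every nonempty }S\subseteq I. \tag{2}$$

This is a linear version of the dragon marriage condition of [12].

**Lemma II.2.** *Every follower is reachable from a leader. Further:*

1. *The steady states are the vectors that are constant on topological clusters and whose values $z$ satisfy $\ell^a_v(z)=0$ for all $v\in\mathcal F$.*
2. *For every weighting $a$, the follower matrix of the forms $\ell_v^a$ is nonsingular.*
3. *The family $\operatorname{span}\{\phi_e:e\in\mathcal E_v\}$, $v\in\mathcal F$, has surplus.*

*Proof.* Every node is reachable from a strongly connected component $Z$ that no edge enters. Such a component always reaches consensus, so it lies in one topological cluster. If this cluster were a follower, its entry node would reach $Z$ and hence belong to $Z$. An edge would then enter $Z$, which is impossible.

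1) Steady states are constant on topological clusters by definition. By Lemma II.1, the only nontrivial rows of $L(a)x=0$ for such vectors are those of the entry nodes.

2) Let $z$ be a solution with zero leader coordinates. If a follower $v$ attains a positive maximum of $z$, then so does $o(e)$ for every $e\in\mathcal E_v$. Following edges back to a leader gives a contradiction. The same applies to $-z$, so $z=0$.

3) Suppose that (2) fails for $S$. By 2), for every $a$ the forms $\ell_v^a$, $v\in S$, span all $\phi_e$ with $e\in\mathcal E_v$ and $v\in S$. The ends of such an edge are then never separated, although they lie in different topological clusters. ∎

**Lemma II.3.** *Let $\sigma_v\in U_v$, $v\in I$, be linearly independent. The family $(U_v)$ has surplus if and only if $I$ can be ordered so that*

$$U_v\not\subseteq\operatorname{span}\{\sigma_u:u\ge v\}\quad\text{for every }v. \tag{3}$$

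*In that case the order can be found greedily.*

*Proof.* Assume surplus, and let $S\neq\emptyset$ be the set of indices not yet placed. Since $\dim U(S)>|S|$, some $v\in S$ satisfies $U_v\not\subseteq\operatorname{span}\{\sigma_u:u\in S\}$. Any such $v$ can be placed next. Conversely, (3) applied to the first element of $S$ gives (2). ∎

## III. Separation with Finitely Many Levels

### A. Separation number

Let $W$ be a set of $K\ge2$ positive numbers, called *levels*. Put

$$T=|\{w/w':w,w'\in W\}|,$$

so that $2K-1\le T\le K^2-K+1$. In particular, $T\ge3$. A *$W$-weighting* takes all its values in $W$.

**Definition III.1** (Separation number). The number $r(\mathcal G,W)$ is the least size of a family of $W$-weightings such that any two topological clusters are separated by some member. Its maximum over graphs with at most $n$ topological clusters is $r(n,W)$.

Consider two nodes without incoming edges, and $n-2$ further nodes that each have these two as their only in-neighbors. The limit of a further node is determined by the ratio of its two weights. Different further nodes must therefore receive different sequences of ratios, which gives

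$$T^{\,r(n,W)}\ge n-2. \tag{4}$$

This bound is logarithmic in $n$. It ignores the fact that a coincidence is inherited by every node that depends only on the coinciding nodes.

### B. A polynomial lower bound

Fix $s\ge2$, and put $b=\binom s2$. We construct an acyclic graph $\mathcal G_{s,k}$ together with sets of node pairs $\mathcal P_0,\dots,\mathcal P_k$. Begin with two nodes without incoming edges. They form the only pair of $\mathcal P_0$. For $i=1,\dots,k$ and each pair in $\mathcal P_{i-1}$, do the following:

- Add $s$ new nodes, the *children* of the pair. Each receives one edge from each node of the pair.
- Put the $b$ pairs formed by these children into $\mathcal P_i$.

Thus $|\mathcal P_i|=b^i$.

Every node of $\mathcal G_{s,k}$ is a topological cluster by itself. To see this, assign distinct real values to all nodes, with each child strictly between its two in-neighbors. This assignment is a steady state for suitable positive weights.

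For $s>T$, let $t<b$ be the largest number of differently colored pairs when $s$ objects are colored with at most $T$ colors. Define

$$\beta_T=\max_{s>T}\frac{\ln(b/t)}{\ln b}.$$

A random coloring shows that $t/b\ge1-1/T\ge2/3$. The positive quotient above therefore tends to zero as $s\to\infty$, and the maximum exists.

**Theorem III.1.** *Let $W$ have $T$ ratios, and let $n\ge2$. There is an acyclic graph with at most $n$ nodes, two of in-degree zero and all others of in-degree two, such that*

$$r(\mathcal G,W)\ge\tfrac23\,n^{\beta_T}.$$

*For every integer $j\ge2$,*

$$\beta_T\ge\frac{1-1/j}{2T\ln(jT)}. \tag{5}$$

*In particular, $\beta_T\ge(\frac12-o(1))/(T\ln T)$ as $T\to\infty$.*

*Proof.* Take the maximizing $s$, and put $k=\lfloor\log_bn\rfloor$. The graph $\mathcal G_{s,k}$ has $2+s(b^k-1)/(b-1)$ nodes. Since $s\ge4$, we have $s<b-1$. For $k\ge1$ the number of nodes is therefore less than $b^k+1$, and for $k=0$ it is two. In both cases it is at most $n$.

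Fix a $W$-weighting and a pair $\{u,v\}\in\mathcal P_{i-1}$. In every steady state, a child $c$ of this pair satisfies

$$x_c=\frac{\tau_cx_u+x_v}{\tau_c+1},\qquad\tau_c=\frac{a_{cu}}{a_{cv}}. \tag{6}$$

If $u$ and $v$ are not separated, no two of their children are separated. In any case, children with the same ratio $\tau_c$ are not separated, so at most $t$ pairs of children are separated.

By induction, the weighting separates at most $t^k$ of the $b^k$ pairs of $\mathcal P_k$. Hence

$$r(\mathcal G_{s,k},W)\ge(b/t)^k=b^{k\beta_T}\ge(n/b)^{\beta_T}=\frac tb\,n^{\beta_T}\ge\tfrac23n^{\beta_T}.$$

For (5), take $s=jT$. By convexity, every coloring has at least $T\binom j2$ equally colored pairs. Thus

$$\ln\frac bt\ge1-\frac tb\ge\frac{j-1}{jT-1}\ge\frac{1-1/j}{T},$$

while $\ln b\le2\ln(jT)$. The last assertion follows with $j=\lceil\ln T\rceil$. ∎

**Remark III.1.** The proof bounds the number of pairs separated by each individual weighting. The conclusion therefore holds even if the graph is known, the weightings are chosen adaptively, and each is run from arbitrarily many initial states.

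## IV. Weight Selection Algorithm

We now show that Theorem III.1 is sharp up to a constant factor in the exponent. Put

$$\alpha=\alpha_T=1-\frac{\ln(T-1)}{\ln T}.$$

Then $T^{1-\alpha}=T-1$, and $1/(T\ln T)\le\alpha\le1/((T-1)\ln T)$.

The algorithm fixes the incoming weights of one follower at a time. A graph with cycles has no topological order in which to do this, so we first find a substitute. Two nonzero vectors are called *parallel* if they span the same line.

**Definition IV.1** (Pencil system). A pencil system in a finite-dimensional real vector space $Y$ consists of two-dimensional subspaces $U_v$, indexed by a finite set $I$, and sets $X_v\subset U_v$ of $T$ nonzero, pairwise nonparallel vectors, such that:

- **(P1)** every *transversal*, that is, every choice of one vector from each $X_v$, is linearly independent;
- **(P2)** the family $(U_v)$ has surplus.

An index $u$ is *safe* if, for every $\xi\in X_u$, the images of $(U_v,X_v)$, $v\ne u$, form a pencil system in $Y/\langle\xi\rangle$.

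**Lemma IV.1.** *Every nonempty pencil system has a safe index.*

*Proof.* Property (P1) passes to each of these quotients. If (P2) also passes, then every remaining $U_v$ is mapped injectively, by (2) with $S=\{v\}$, and the images form a pencil system. Thus only (P2) needs attention.

Suppose that no index is safe. For every $u$ there are then $\xi_u\in X_u$ and a nonempty $S_u\subseteq I\setminus\{u\}$ with

$$\dim\big(U(S_u)+\langle\xi_u\rangle\big)\le|S_u|+1.$$

This space contains the $|S_u|+1$ vectors $\xi_v$, $v\in S_u\cup\{u\}$, which are independent by (P1). Therefore

$$U(S_u)\subseteq\operatorname{span}\{\xi_v:v\in S_u\cup\{u\}\}. \tag{7}$$

Let $Z\subseteq I$ be a minimal nonempty set such that $S_u\subseteq Z$ for all $u\in Z$. The set $\bigcup_{u\in Z}S_u$ is a nonempty subset of $Z$ with the same property, so it equals $Z$. Summing (7) over $u\in Z$ gives

$$U(Z)\subseteq\operatorname{span}\{\xi_v:v\in Z\},$$

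which contradicts (P2). ∎

**Lemma IV.2.** *Consider a pencil system with $m$ indices and a list of $M$ nonzero vectors of $Y$, called targets. There is a transversal such that at least $(Tm+1)^{-\alpha}M$ targets lie outside its span.*

*Proof.* Repeat the following step $m$ times. Take a safe index $u$. Choose $\xi\in X_u$ parallel to the fewest targets that are still nonzero, counted with multiplicity. Remove $u$, and pass to the quotient by $\xi$. The targets that are nonzero at the end are exactly those outside the span of the chosen transversal.

For the analysis, we maintain a list of nonzero vectors called *markers*, which is initially empty. Just before taking a quotient, pick $\xi'\in X_u\setminus\{\xi\}$. Replace each marker parallel to $\xi$ by $\xi'$, and add one new marker $\xi'$. Then no marker becomes zero, and the number of markers equals the number of completed steps.

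Let $k(f)$ be the number of markers parallel to $f$ in the current space. Define

$$\Phi=\sum_{\text{nonzero targets }f}\big(k(f)+1/T\big)^\alpha .$$

We claim that no step decreases $\Phi$.

Write $X_u=\{\xi_1,\dots,\xi_T\}$. Before the step, let $y_i$ and $k_i$ be the numbers of targets and markers parallel to $\xi_i$. Put $y_*=\min_iy_i$ and $\kappa=1/(1-\alpha)$. Since $T^{1/\kappa}=T-1$,

$$\|y\|_\kappa\le\|y_*\mathbf 1\|_\kappa+\|y-y_*\mathbf 1\|_1=\sum_iy_i-y_* .$$

Hölder's inequality now gives

$$\sum_iy_i\,(k_i+1/T)^\alpha\le\|y\|_\kappa\Big(1+\sum_ik_i\Big)^\alpha\le\Big(\sum_iy_i-y_*\Big)\Big(1+\sum_ik_i\Big)^\alpha. \tag{8}$$

The left side is the contribution of these targets before the step. Exactly $\sum_iy_i-y_*$ of them remain nonzero. They all lie on the line $U_u/\langle\xi\rangle$, which carries at least $1+\sum_ik_i$ markers. By (8), their contribution does not decrease. Every other nonzero target remains nonzero and keeps all markers that were parallel to it. This proves the claim.

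Initially $\Phi=MT^{-\alpha}$. At the end, each nonzero target contributes at most $(m+1/T)^\alpha$. The lemma follows. ∎

**Theorem IV.1.** *Let $\mathcal G$ be a directed graph with $n$ topological clusters, and let $W$ have $T$ ratios. For every set $\mathcal P$ of pairs of distinct topological clusters, some $W$-weighting separates at least $\frac23n^{-\alpha_T}|\mathcal P|$ of these pairs. Consequently,*

$$r(\mathcal G,W)\le\lceil3n^{\alpha_T}\ln n\rceil .$$

*Proof.* Put $\sigma_v=\sum_{e\in\mathcal E_v}\phi_e$. These forms are independent by Lemma II.2. By Lemmas II.2 and II.3, there are an order of $\mathcal F$ and edges $e_v\in\mathcal E_v$ such that

$$\phi_{e_v}\notin\operatorname{span}\{\sigma_u:u\ge v\}.$$

Define

$$U_v=\operatorname{span}\{\sigma_v,\phi_{e_v}\},\qquad X_v=\{\sigma_v+(w/w'-1)\phi_{e_v}:w,w'\in W\}. \tag{9}$$

Each $U_v$ is two-dimensional, and $X_v$ consists of $T$ pairwise nonparallel vectors. The converse direction of Lemma II.3 gives (P2).

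If $e_v$ has weight $w$ and the other edges of $\mathcal E_v$ have weight $w'$, then $\ell_v^a/w'$ is the member of $X_v$ displayed in (9). Edges inside topological clusters may have any level. Thus every transversal comes from a $W$-weighting, and Lemma II.2 gives (P1).

Apply Lemma IV.2 to the targets $z_u-z_v$, $\{u,v\}\in\mathcal P$. A form outside the span of the $\ell_v^a$ is not identically zero on their common kernel, so the corresponding pair is separated. Since $m\le n-1$, the separated fraction is at least

$$(Tm+1)^{-\alpha}\ge(Tn)^{-\alpha}=(1-1/T)\,n^{-\alpha}\ge\tfrac23n^{-\alpha}.$$

Start with all pairs, and apply this repeatedly to the pairs not yet separated. After $r\ge3n^\alpha\ln n$ rounds, at most $\binom n2\exp(-\frac23rn^{-\alpha})<1$ pairs remain. ∎

The proofs give the following procedure.

**Algorithm 1** (Select separating weightings).
*Input:* $\mathcal G$, its topological clusters, and $W$.

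1. Construct the pencil system (9). Let $\mathcal P$ contain all pairs of distinct topological clusters.
2. While $\mathcal P\neq\emptyset$, take a fresh copy of (9), with one target for each pair in $\mathcal P$, and do the following.
   - While an index remains, find a safe index $u$. Select $\xi\in X_u$ parallel to the fewest nonzero targets, assign the corresponding weights, remove $u$, and pass to the quotient by $\xi$.
   - Output the weighting. Delete from $\mathcal P$ the pairs whose targets are still nonzero.

Safety of an index is checked by $T$ applications of the greedy test in Lemma II.3. Every test is a rank computation on the original forms. For rational levels, the algorithm therefore runs in polynomial time.

**Corollary IV.1.** *Let $n,K\ge2$. Every set $W$ of $K$ levels satisfies the first of the following bounds, and the levels $1,\dots,K$ satisfy both:*

$$\tfrac23\,n^{1/(12K^2\ln K)}\le r(n,W)\le\big\lceil3\,n^{3/(K^2\ln K)}\ln n\big\rceil .$$

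*Hence, with $K=K(n)$ suitably chosen levels, $(\ln n)^{O(1)}$ weightings suffice for all graphs if and only if $K=\Omega(\sqrt{\ln n}/\ln\ln n)$.*

*Proof.* For the lower bound, use (5) with $j=2$, $T\le K^2$, and $2K^2\le K^3$.

For the levels $1,\dots,K$, the number $T$ counts the coprime pairs in $\{1,\dots,K\}^2$. Thus $T\ge K^2(1-\sum_{p\text{ prime}}p^{-2})\ge K^2/2$. It follows that $T-1\ge2T/3\ge K^2/3$ and $\alpha_T\le3/(K^2\ln K)$.

Each of the two bounds is $(\ln n)^{O(1)}$ exactly when $K^2\ln K=\Omega(\ln n/\ln\ln n)$. This is equivalent to the stated condition. ∎

## V. Separation by a Single Weighting

We next ask for one weighting that separates all topological clusters. We first choose distinct steady-state values in a finite field, and then choose weights that produce them.

**Lemma V.1.** *Let $\mathbb F$ be a finite field, let $B\subset\mathbb F$, and suppose that, for some integer $h\ge3$,*

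$$|\mathbb F|>n+3n/h+2h(|B|+1). \tag{10}$$

*Then there are distinct edges $e_v,e'_v\in\mathcal E_v$ for each $v\in\mathcal F$, and a vector $z\in\mathbb F^n$ with distinct coordinates, such that:*

1. *$\rho_v=\phi_{e'_v}(z)/\phi_{e_v}(z)$ lies outside $B$ for every $v\in\mathcal F$;*
2. *the forms $\phi_{e'_v}-\rho_v\phi_{e_v}$ have a nonsingular follower matrix over $\mathbb F$.*

*Proof.* (Edges) Choose the $e_v$ so that they form a forest on the clusters, rooted at the leaders. The forms $y_v=\phi_{e_v}(z)$ and the leader coordinates $\lambda$ are coordinates over every field. In these coordinates, every $\phi_e$ has coefficients in $\{0,\pm1\}$.

Apply Lemma II.3 with $\sigma_v=\phi_{e_v}$, and number the followers $1,\dots,m$ in the resulting order. We obtain edges $e'_v$ such that

$$y'_v:=\phi_{e'_v}(z)=c_v(\lambda)+\sum_uC_{vu}y_u,$$

where the linear form $c_v$ is nonzero or $C_{vu}\ne0$ for some $u<v$. This property persists over $\mathbb F$. In particular, the triple $\Delta_v=\{v,o(e_v),o(e'_v)\}$ has three distinct members.

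(Determinant) Let $D(z)$ be the determinant of the follower matrix of the forms $y'_v\phi_{e_v}-y_v\phi_{e'_v}$, where $y_v$ and $y_v'$ are regarded as coefficients. Then

$$D=\pm\det\big(\operatorname{diag}(y')-\operatorname{diag}(y)\,C\big).$$

Substitute $y_v=\varepsilon^v$, keeping $\lambda$ and $\varepsilon$ as indeterminates. The polynomial $y'_v$ has a nonzero term of order less than $v$ in $\varepsilon$. Row $v$ of $\operatorname{diag}(y)C$ is divisible by $\varepsilon^v$. The product of the lowest terms of the $y'_v$ therefore cannot cancel, so $D$ is a nonzero polynomial over $\mathbb F$.

Let $d_u$ be the number of indices $v$ with $u\in\Delta_v$. Row $v$ of the follower matrix is linear in the variables of $\Delta_v$, so $D$ has degree at most $d_u$ in $z_u$. Moreover, $d_u\le n$ and $\sum_ud_u\le3n$.

(Order) We now order all $n$ clusters. Reserve the first $\min(h,n)$ positions for the clusters with the largest $d_u$. All others have $d_u\le3n/h$. Fill the other positions from the last one backwards.

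When $i>h$ clusters remain, they contain at most $i$ of the triples, because $v\in\Delta_v$. One of the $i-h$ unreserved clusters therefore lies in at most $3i/(i-h)$ of these triples. Put it in position $i$. As a result, at most $i$ triples have their last member in position $i$, and at most six do if $i>2h$.

(Values) Assign the coordinates in this order. For the cluster $u$ in position $i$, exclude:

- the $i-1$ values already used;
- the at most $d_u$ values that turn the partially evaluated $D$ into the zero polynomial;
- for each triple $\Delta_v$ completed at this position, the values that give $\rho_v\in B$.

With two distinct values fixed, $\rho_v$ is an injective function of the third. Each completed triple thus excludes at most $|B|$ further values. The total is at most $2h+n+2h|B|$ if $i\le2h$, and at most $n+3n/h+6|B|$ otherwise. By (10), a value is always available. At the end $D(z)\ne0$, and dividing row $v$ by $-y_v$ gives 2). ∎

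**Lemma V.2.** *Let $R$ be a subring of $\mathbb R$, and let $\pi:R\to\mathbb F$ be a surjective homomorphism. Let $a$ be a weighting with values in $R$. Suppose that the forms $\pi(\ell_v^a)$ have a nonsingular follower matrix and vanish at some $z\in\mathbb F^n$ with distinct coordinates. Then $a$ separates all topological clusters.*

*Proof.* Let $A$ and $A'$ be the follower and leader blocks of the forms $\ell_v^a$. Lift the leader coordinates of $z$ to a vector $\lambda$ over $R$. The vector with leader part $\det(A)\lambda$ and follower part $-\operatorname{adj}(A)A'\lambda$ is a real steady state. Its image under $\pi$ is $\pi(\det A)z$, which has distinct coordinates. ∎

**Theorem V.1.** *The least size of a set $W$ with $r(n,W)=1$ is $(1+o(1))\sqrt n$ as $n\to\infty$. Further, $r(n,\{1,\dots,K\})=1$ whenever $n\ge2$ and $K\ge30\sqrt n$.*

*Proof.* (Necessity) By (4), $r(n,W)=1$ implies $K^2\ge T\ge n-2$.

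(Sufficiency) Condition (10) remains true when $n$ is decreased, so the constructions below cover all graphs with at most $n$ topological clusters.

Put $h=\lceil n^{1/4}\rceil+2$. Let $q$ be the least odd prime with $q^2>n+3n/h+2h(q+1)$. The prime number theorem gives $q=(1+o(1))\sqrt n$. Choose a positive integer $\delta$ that is not a square modulo $q$, and put

$$W=\{q\}\cup\{\sqrt\delta+c:c=0,\dots,q-1\}.$$

The second set is a real lift of the set underlying Bose's construction [13].

For $R=\mathbb Z[\sqrt\delta]$ we have $R/qR=\mathbb F_{q^2}$, and the image $\theta$ of $\sqrt\delta$ lies outside $\mathbb F_q$. Apply Lemma V.1 with $B=\mathbb F_q$. Since $1$ and $\rho_v$ form a basis over $\mathbb F_q$, there are $c,c'\in\{0,\dots,q-1\}$ with

$$(\theta+c)+\rho_v(\theta+c')=0.$$

Give $e_v$ the weight $\sqrt\delta+c$ and $e'_v$ the weight $\sqrt\delta+c'$. Give all other edges the weight $q$. Then

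$$\pi(\ell_v^a)=(\theta+c')(\phi_{e'_v}-\rho_v\phi_{e_v}),\qquad\theta+c'\ne0.$$

Lemma V.2 applies, so $q+1$ levels suffice.

(Integer levels) For $n=2$ there are no followers, so assume $n\ge3$. Choose a prime $p$ with $8n<p<16n$. For nonzero $\rho\in\mathbb F_p$, define

$$\Lambda_\rho=\{(i,j)\in\mathbb Z^2:i+\rho j\equiv0\pmod p\},$$

a lattice of determinant $p$. Let $B$ consist of the nonzero $\rho$ for which $\Lambda_\rho$ contains a nonzero vector of maximum norm at most $\sqrt p/5$. Such a vector has two nonzero entries and determines $\rho$, and its negative gives the same $\rho$. Hence $|B|\le2p/25$. Since $13p/25>4n\ge2n+6$, condition (10) holds with $h=3$. Take $z$ and the edges from Lemma V.1.

Fix $v$. We have $\rho_v\ne0$ because $z$ has distinct coordinates. Let the independent vectors $g_1,g_2$ attain the successive minima $\mu_1\le\mu_2$ of $\Lambda_{\rho_v}$ in the maximum norm. Minkowski's second theorem [14] gives $\mu_1\mu_2\le p$. As $\mu_1>\sqrt p/5$, we obtain

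$$2\mu_1+\mu_2\le7\sqrt p<28\sqrt n\le K-1.$$

By rounding coordinates in the basis $g_1,g_2$, every coset of $\Lambda_{\rho_v}$ has two points that differ by $g_1$ and lie within distance $\mu_1+\mu_2/2$ of the center of $[1,K]^2$. Both points lie in this square.

Let $H_v=\{w\in\mathbb F_p^{\mathcal E_v}:\sum_ew_e\phi_e(z)=0\}$. Call a vector in $\{1,\dots,K\}^{\mathcal E_v}$ *admissible* if its residue lies in $H_v$. Once the entries outside $\{e_v,e'_v\}$ are fixed, the condition on the remaining two entries is a coset of $\Lambda_{\rho_v}$. Hence every choice of the outside entries has two admissible completions that differ by $g_1$.

This difference is nonzero modulo $p$, so it spans the line of $H_v$ supported on $\{e_v,e'_v\}$. The choices of outside entries from $\{1,2\}$ span the space of outside coordinates. The admissible vectors therefore span $H_v$.

The determinant of the follower matrix is a multilinear function on $\prod_vH_v$. By Lemma V.1, it is not identically zero. It is thus nonzero for some choice of admissible vectors. Give the edges inside topological clusters the weight $1$, and apply Lemma V.2 with $R=\mathbb Z$. ∎

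## VI. Example

### A. Small sets of levels

For $W=\{1,2\}$ there are three ratios. Among any four children of a pair in $\mathcal G_{4,k}$, two must coincide. Each weighting therefore separates at most $5^k$ of the $6^k$ pairs of $\mathcal P_k$. Theorems III.1 and IV.1 give

$$\tfrac23\,n^{0.101}\le r(n,\{1,2\})\le\lceil3\,n^{0.370}\ln n\rceil .$$

Table I lists the exponents for the first few sets of integer levels.

**Table I. Exponents for integer levels**

| $W$ | $T$ | $s$ used | $\beta_T$ at least | $\alpha_T$ at most |
|---|---|---|---|---|
| $\{1,2\}$ | 3 | 4 | 0.101 | 0.370 |
| $\{1,2,3\}$ | 7 | 28 | 0.0198 | 0.0793 |
| $\{1,2,3,4\}$ | 11 | 44 | 0.0105 | 0.0398 |

### B. Comparison with random weights

Independent uniform sampling of the levels cannot replace Algorithm 1. Consider $\mathcal G_{2,k}$, which has $n=2k+2$ nodes, and draw each weight uniformly from $\{1,2\}$. The two children of a pair have the same ratio with probability $\frac14+\frac1{16}+\frac1{16}=\frac38$. By (6), the last pair is separated with probability $(5/8)^k$. The expected number of weightings needed to separate it is $(8/5)^{(n-2)/2}$.

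On the other hand, the ratios $2$ and $1/2$ place the two children at the trisection points of the interval between their in-neighbors. This one weighting separates all nodes. A similar gap between random and designed coefficients is known in network coding [15].

## VII. Conclusion

Any two weight levels determine the same topological clusters as all positive weights. With a fixed finite set of levels, however, exhibiting these clusters takes polynomially many weightings in the worst case. The exponent has order $1/(T\ln T)$, which is $1/(K^2\ln K)$ for the best choice of $K$ levels. A single weighting needs $(1+o(1))\sqrt n$ levels in the worst case, and this number is attained.

We have not determined the leading constant of the exponent. Our bounds place it between $1/2$ and $1$, in units of $1/(T\ln T)$, as $T\to\infty$. The corresponding questions for symmetric weights, and for separation by a prescribed margin, are not treated here.
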